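# Proportional Fairness with Many Objectives: One Max-Min Problem and Few Weighted Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of a maximization problem with $k$ positive objectives is *proportionally fair* (PF) if, for every other solution, the relative changes of the objectives have a nonpositive sum. For $k=2$, Nguyen, Baiou, Nguyen and Vo determine the PF solution in a logarithmic number of iterations, each of which may solve both weighted-sum and max-min problems.

We treat every $k\ge2$, for objectives with integer values in $[1,U]$. Our deterministic algorithm finds the PF solution, or reports that there is none, by solving a single max-min problem together with $O(k\log U)$ weighted-sum problems if $k\le U^2$, and $O(U^2\log^2k)$ if $k>U^2$. For bounded values, the number of subproblems is therefore polylogarithmic in the number of objectives.

We also prove lower bounds for randomized algorithms that identify the PF objective vector from weighted sums alone. For every fixed $\varepsilon>0$, they match our counts up to a constant factor when $k\le U^{2-\varepsilon}$, and when $k\ge U^{2+\varepsilon}$ and $U\ge512$.

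**Keywords:** Multi-Objective Combinatorial Optimization · Proportional Fairness · Weighted Sums · Oracle Complexity · Multiplicative Weights

## 1 Introduction

Proportional fairness balances total utility against the utility of each user. It is a standard criterion in rate control and resource allocation [1], and on a convex set it selects the Nash bargaining solution [2]. On a finite set a PF solution may fail to exist, so an algorithm must both locate it and decide its existence. In applications there is usually one objective per user, and the number of objectives can be large.

Nguyen, Baiou, Nguyen and Vo [3] solved the case of two objectives by binary search on their relative weight. For integer values at most $U$, their main theorem [3, Theorem 2] gives $O(\log U)$ iterations. An iteration solves up to four weighted-sum problems and two max-min problems, and the latter can be NP-hard even when the former are trivial. They also allow real values, with a bound that depends on a separation parameter. We consider only integer values, the case in which they make this parameter explicit.

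For more objectives, the closest results come from convex optimization. Cutting-plane methods minimize a convex function over a set given by a linear optimization oracle with a number of calls logarithmic in the accuracy. Halbey, Welzel and Pokutta [4] obtain $O(k^2\log(1/\delta))$ calls for accuracy $\delta$ in dimension $k$. They also survey earlier methods that search the space of weights when the objective is explicit. Jiang [5] exploits the integrality of a minimizer, given a separation oracle. These bounds grow at least linearly with the dimension.

In this paper we determine the PF solution for any $k$ with **one** max-min problem (Theorem 1), and we bound the number of weighted sums from both sides (Theorem 2). The lower bounds apply to randomized algorithms that use only weighted sums to identify the PF objective vector. In the table, $\varepsilon>0$ is fixed.

| Range | Weighted sums used | Lower bound |
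|---|---|---|
| $k\le U^{2-\varepsilon}$ | $O(k\log U)$ | $\Omega(k\log U)$ |
| $U^{2-\varepsilon}<k\le U^2$ | $O(k\log U)$ | $\Omega(k\log(2+U^2/k))$ |
| $U^2<k<U^{2+\varepsilon}$ | $O(U^2\log^2k)$ | $\Omega(U^2)$ |
| $k\ge U^{2+\varepsilon}$, $U\ge512$ | $O(U^2\log^2k)$ | $\Omega(U^2\log^2k)$ |

The bound $O(k\log U)$ is an application of standard cutting planes. Our main contributions are the bound $O(U^2\log^2k)$, which for fixed $U$ is exponentially smaller in $k$, and the two matching lower bounds.

Several tools are borrowed. Restarted mirror descent is known to converge linearly on functions that are sharp in the $\ell_1$ norm [6, 7]. What we add is that integrality supplies such a sharpness inequality for every instance with a PF solution. Our first lower bound adapts the resisting oracle of Nemirovski and Yudin [8], in the distributional form of Braun, Guzmán and Pokutta [9], to weighted sums over lattice points. The second uses a variant of known estimates for random $\pm1$ polytopes [10], together with a packing of sparse vectors of the kind used for stochastic oracles in [11].

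Section 2 characterizes the PF solution, Section 3 gives the algorithm, and Section 4 proves the lower bounds. Section 5 lists what remains open.

## 2 Characterization of the PF solution

Let $k,U\ge2$ be given integers and $[U]=\{1,\dots,U\}$. We identify a feasible solution with its vector of objective values, so an instance is a nonempty set $\mathcal S\subseteq[U]^k$. For a positive vector $x$, we write $1/x$ for the vector of reciprocals. A point $y\in\mathcal S$ is a *PF solution* if

$$(1/y)\cdot z\le k\qquad\forall z\in\mathcal S.\tag{1}$$

The set $\mathcal S$ is accessed through exact solvers for two problems with a weight vector $w\ge0$:

$$\mathcal F(w):\ \max_{z\in\mathcal S}\ w\cdot z,\qquad\qquad \mathcal G(w):\ \max_{z\in\mathcal S}\ \min_i w_iz_i .$$

A solver may return any optimal point. For $w=(1,\alpha)$ these are the two subproblems of [3], because $P+\alpha Q-|P-\alpha Q|=2\min(P,\alpha Q)$.

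Call a positive vector $x$ a *majorant* if $(1/x)\cdot z\le k$ for all $z\in\mathcal S$. One call to $\mathcal F(1/x)$ tests this property, and the PF solutions are the majorants that belong to $\mathcal S$. The next lemma is elementary.

**Lemma 1.** *Let $y$ be a PF solution. Every majorant $x\ne y$ satisfies $\prod_i x_i>\prod_i y_i$. In particular, the PF solution is unique. Moreover, $y$ is the only optimal solution of $\mathcal G(1/y)$.*

*Proof.* The AM-GM inequality gives $\prod_i(y_i/x_i)\le\big(\frac1k\sum_i y_i/x_i\big)^k\le1$, with equality throughout only if $x=y$. An optimal solution $z$ of $\mathcal G(1/y)$ satisfies $z\ge y$, so (1) forces $z=y$. □

One hard subproblem cannot be avoided in general.

**Proposition 1.** *Deciding whether a PF solution exists is NP-hard for a class of bi-objective instances on which $\mathcal F$ is solvable in polynomial time.*

*Proof.* Given positive integers $p_1,\dots,p_m$ with sum $A$, let $\mathcal S$ consist of the points $(1+p\cdot x,\ 1+A-p\cdot x)$ with $x\in\{0,1\}^m$. Every weighted sum is maximized at $(A+1,1)$ or $(1,A+1)$. A point $y\in\mathcal S$ with $y_1=y_2$ satisfies (1). If $y_1\neq y_2$, one of the two extreme points violates (1). Hence a PF solution exists exactly when the Partition instance $p$ is solvable. □

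## 3 Algorithm for determining the PF solution

### 3.1 Algorithm construction

Suppose that the PF solution $y$ exists. We search for the weight vector $1/y$ using $\mathcal F$ only.

Solving $\mathcal F(w)$ produces a direction along which $w$ should be corrected. We compute this direction from the integer point nearest to $1/w$. The resulting inequality has a margin that is linear, and not merely quadratic, in the $\ell_1$ error of that point.

For small $k$ we pass the inequality to a cutting-plane method. For large $k$ we pass it to multiplicative weights, which halves the $\ell_1$ error in $O(U^2\log k)$ calls. Once the vector $y$ is known, one call to $\mathcal G$ produces a solution that attains it. A final call to $\mathcal F$ checks the result, which also handles instances without a PF solution.

### 3.2 Algorithm statement and proofs

**Algorithm 1.** Procedure $\mathit{PROBE}(p)$, for $p\in\mathbb R^k$

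1. Set $w_i\leftarrow\min\{1,\max\{1/U,p_i\}\}$ for all $i$.
2. Let $a_i\in[U]$ be an integer nearest to $1/w_i$, for all $i$.
3. Solve $\mathcal F(w)$ to obtain $z$, and set $g\leftarrow z-a$.
4. Return $(a,g)$.

**Lemma 2.** *The vector $g$ is integral and $\|g\|_\infty\le U$. If $y$ is the PF solution, then*

$$g\cdot(p-1/y)\ \ge\ \tfrac13\,\|1/a-1/y\|_1.\tag{2}$$

*Proof.* The first claim holds because $z,a\in[U]^k$. The optimality of $z$ gives $w\cdot(z-y)\ge0$, and (1) gives $(1/y)\cdot(z-y)\le0$. Therefore $(w-1/y)\cdot(z-y)\ge0$. With $x=1/w$, we obtain

$$g\cdot(w-1/y)\ \ge\ (y-a)\cdot(w-1/y)=\sum_i\frac{(y_i-a_i)(y_i-x_i)}{x_iy_i}.$$

Suppose $y_i\neq a_i$. Since $|x_i-a_i|\le\frac12$, the number $y_i-x_i$ has the sign of $y_i-a_i$ and absolute value at least $\frac12$. Also $x_i\le\frac32a_i$. The $i$-th term is thus at least $|y_i-a_i|/(3a_iy_i)=\frac13|1/a_i-1/y_i|$.

It remains to check that $g\cdot(p-w)\ge0$. If $p_i<w_i$, then $a_i=U$ and $g_i\le0$. If $p_i>w_i$, then $a_i=1$ and $g_i\ge0$. □

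For small $k$ we use Vaidya's deterministic method [12]. Let $0<r<1/2$, and suppose it is given a separation oracle for a convex subset of $[-2,2]^k$ that contains a Euclidean ball of radius $r$. It then queries a point of this subset within $O(k\log(k/r))$ queries. Its number of arithmetic operations is polynomial in $k$ and $\log(1/r)$.

**Lemma 3.** *With $O(k\log(kU))$ calls to $\mathcal F$, one can compute a vector $\hat y\in[U]^k$ that equals the PF solution whenever the latter exists.*

*Proof.* Run Vaidya's method with $r=1/(4kU^3)$, cutting it off at its query and operation bounds. At a query $p$, call $\mathit{PROBE}(p)$, record $a$, and answer with the halfspace $\{q: g\cdot q\le g\cdot p\}$. Stop if $g=0$.

Suppose that $y$ exists and is never recorded. Distinct reciprocals of elements of $[U]$ differ by more than $1/U^2$, so (2) gives $g\cdot(p-1/y)\ge1/(3U^2)$ at every query. Every point $q$ of the ball of radius $r$ around $1/y$ satisfies $|g\cdot(q-1/y)|\le1/(4U^2)$, and hence $g\cdot q<g\cdot p$. Thus $g\ne0$, every answer is a valid separation for this ball, and no query lies in the ball. This contradicts the guarantee of the method.

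Now test each recorded vector with one more call to $\mathcal F$. Let $\hat y$ be a recorded majorant of least product, or any vector of $[U]^k$ if there is none. By Lemma 1, $\hat y=y$ whenever $y$ exists. □

For large $k$, let $D=\{\pm e_1,\dots,\pm e_k\}$ be the set of signed unit vectors. Put $\beta=1+1/(6U^2)$ and $T=\lceil84\,U^2\ln(2k)\rceil$. The next procedure is the signed exponentiated gradient method of [13], driven by $\mathit{PROBE}$.

**Algorithm 2.** Procedure $\mathit{HALVE}(b,R)$, for $b\in\mathbb R^k$ and $R>0$

1. Set $q(d)\leftarrow1$ for all $d\in D$.
2. For $t=1,\dots,T$:
   - set $d^t\leftarrow\sum_{d}q(d)\,d\,\big/\sum_dq(d)$;
   - set $(a^t,g^t)\leftarrow\mathit{PROBE}(b+Rd^t)$;
   - set $q(d)\leftarrow q(d)\,\beta^{-d\cdot g^t}$ for all $d\in D$.
3. Return $b'=\frac1T\sum_t1/a^t$.

**Lemma 4.** *If $y$ is the PF solution and $\|b-1/y\|_1\le R$, then $\|b'-1/y\|_1\le R/2$.*

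*Proof.* Let $\theta=\ln\beta$, so that $1/(7U^2)\le\theta\le1/(6U^2)$. By Hoeffding's lemma, step $t$ increases $\ln\sum_dq(d)$ by at most $-\theta\,d^t\cdot g^t+\theta^2U^2/2$. This logarithm starts at $\ln(2k)$. It ends at no less than $-\theta\,d\cdot\sum_tg^t$ for every $d\in D$, and hence for every $d\in\operatorname{conv}D$. Taking $d=(1/y-b)/R$, we get

$$\frac1T\sum_tg^t\cdot(b+Rd^t-1/y)\le R\Big(\frac{\ln(2k)}{\theta T}+\frac{\theta U^2}2\Big)\le\frac R6 .$$

By (2), the average of $\|1/a^t-1/y\|_1$ is at most $R/2$. The triangle inequality completes the proof. □

**Algorithm 3.** Determine the PF solution

1. If $k\le U^2$, compute $\hat y$ by Lemma 3.
2. Otherwise:
   - set $b\leftarrow0$ and $R\leftarrow k$;
   - repeat $\lceil\log_2(2kU^2)\rceil$ times: $b\leftarrow\mathit{HALVE}(b,R)$, then $R\leftarrow R/2$;
   - for each $i$, choose $\hat y_i\in[U]$ with $1/\hat y_i$ nearest to $b_i$.
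3. Solve $\mathcal G(1/\hat y)$ to obtain $z$.
4. Solve $\mathcal F(1/z)$. Return $z$ if it is a majorant, and Null otherwise.

**Theorem 1.** *For every nonempty $\mathcal S\subseteq[U]^k$, Algorithm 3 returns the PF solution if it exists and Null otherwise. It calls $\mathcal G$ once. The number of calls to $\mathcal F$ is*

$$O(k\log U)\ \text{ if }k\le U^2,\qquad\qquad O(U^2\log^2k)\ \text{ if }k>U^2 .$$

*The remaining work is a number of arithmetic operations polynomial in $k$ and $\log U$.*

*Proof.* Any returned point is a majorant in $\mathcal S$, hence a PF solution.

Suppose that the PF solution $y$ exists. If $k\le U^2$, then $\hat y=y$ by Lemma 3. Otherwise $\|b-1/y\|_1\le R$ holds initially and is preserved by Lemma 4. At the end $R\le1/(2U^2)$, so rounding again gives $\hat y=y$. By Lemma 1, $z=y$, and this point is returned.

The numbers of calls in the two cases are $O(k\log(kU))$ and $O(U^2\log k\,\log(kU))$, which simplify as stated. The second case occurs only when $U<\sqrt k$, which gives the bound on arithmetic operations. □

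*Remark.* For $k=2$, the monotonicity lemma of [3] gives an explicit count. The ratio $\alpha^*=y_1/y_2$ is one of at most $U^2$ fractions. For $\alpha$ strictly between two consecutive fractions, a solution $z$ of $\mathcal F(1,\alpha)$ has $z_1>\alpha z_2$ exactly when $\alpha<\alpha^*$. Binary search thus finds $\alpha^*$, and $\mathcal G(1,\alpha^*)$ returns $y$. Including the final check, this uses at most $\lceil2\log_2U\rceil+1$ calls to $\mathcal F$.

## 4 Lower bounds on the number of weighted sums

### 4.1 Definition and modeling

Let $N(k,U)$ be the least worst-case number of calls to $\mathcal F$ with which a randomized algorithm can output the PF vector with probability at least $2/3$. The algorithm must succeed on every $\mathcal S\subseteq[U]^k$ that has a PF solution, and with every valid solver. It may use arbitrary nonnegative real weights and unlimited computation, but no other access to $\mathcal S$.

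Steps 1 and 2 of Algorithm 3 bound $N(k,U)$ from above. Instances with a single point show that $N(k,U)\ge1$.

For the lower bounds we fix the random bits of the algorithm and draw the instance at random. In all our instances the PF solution $y$ is the *unique* optimum of $\mathcal F(1/y)$. The difficulty therefore does not come from the ties exploited in Proposition 1.

Throughout, $c$ is the largest power of two with $c\le U/2$. When $n$ is a power of two, $H_1,\dots,H_n\in\{\pm1\}^n$ are the rows of a Hadamard matrix, so that

$$x\cdot x'=\frac1n\sum_j(H_j\cdot x)(H_j\cdot x')\qquad\forall x,x'\in\mathbb R^n.\tag{3}$$

We use Spencer's rounding theorem [14]. There is an absolute constant $K\ge1$ such that, for every $n\times n$ matrix $A$ with entries in $[-1,1]$ and every $x\in\mathbb R^n$, some $u\in\mathbb Z^n$ satisfies $\|A(u-x)\|_\infty\le K\sqrt n$.

### 4.2 Instances with few objectives

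**Proposition 2.** *Let $n$ be a power of two with $2n+1\le k$, or let $n=1$ and $k=2$. If $L\ge1$ is an integer with $2^{10L+4}K\sqrt n\le c$, then $N(k,U)\ge nL/6$.*

*Proof.* **Encoding.** A pair $(h,v)\in\mathbb Z\times\mathbb Z^n$ with entries of absolute value at most $c/4$ represents the following point of $[U]^k$:

$$(c+h,\ c+v,\ c-v,\ c,\dots,c)\ \text{ if }k\ge3,\qquad\quad(c+h-v,\ c+v)\ \text{ if }k=2.$$

Here $c\pm v$ is taken coordinatewise. Up to an additive constant, every weighted sum has the form $\lambda ch/2+\xi\cdot v$, where $\lambda\ge0$ and $\xi\in\mathbb R^n$ depend only on $w$.

If $y$ is represented by $(0,u)$ and $z$ by $(h,v)$, then $(1/y)\cdot(z-y)$ is a positive multiple of

$$h-\sum_i\varphi(u_i)(v_i-u_i).$$

Here $\varphi(x)=2cx/(c^2-x^2)$ for $k\ge3$, and $\varphi(x)=2x/(c+x)$ for $k=2$. In both cases $|\varphi(x)-2x/c|\le4x^2/c^2$ for $|x|\le c/2$. Since $|v_i-u_i|\le c$, we obtain

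$$ch<2u\cdot v-6\|u\|_2^2\quad\Longrightarrow\quad(1/y)\cdot(z-y)<0.\tag{4}$$

**The instance.** Put $\kappa_t=2^{-t-1}c$ and $r_t=2^{-5L-4t}c$, so that $K\sqrt n\le r_{L+1}$. Draw independent uniform signs $\sigma_{tj}$ for $t\in[L]$ and $j\in[n]$. Let $\pi^t_j=\sum_{s\le t}\sigma_{sj}r_s$, with $\pi_j^0=0$.

By Spencer's theorem, we can fix $u=u(\sigma)\in\mathbb Z^n$ with $|H_j\cdot u-\pi_j^L|\le K\sqrt n$ for all $j$. Summing a geometric series and using (3), we get

$$|H_j\cdot u-\pi^t_j|\le r_t/8\quad(t\in[L]),\qquad|H_j\cdot u|\le2r_1,\qquad\|u\|_2\le2r_1.\tag{5}$$

The map $\sigma\mapsto u$ is injective. Indeed, at the first $t$ where two sign arrays differ, some $\pi^t_j$ differs by $2r_t$.

The instance consists of $y=(0,u)$ and, for each $t\in[L]$, $j\in[n]$ and $\tau=\pm1$, the *level-$t$ point*

$$(h,v)=\big(2^{-t}(\tau\pi^t_j-r_t/4),\ \ \tau\kappa_tH_j\big).$$

All entries have absolute value at most $c/4$. They are integers because $2^{-L}r_L/4=2^{-10L-2}c$ is a positive integer. By (5),

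$$ch=2\kappa_t(\tau\pi_j^t-r_t/4)\le2u\cdot v-\kappa_tr_t/4.$$

Moreover $\kappa_tr_t/4\ge\kappa_Lr_L/4=32r_1^2>6\|u\|_2^2$. By (4), $y$ is the PF solution.

The solver breaks ties by least $t$, then least $j$, then $\tau=1$, and it places $y$ last.

**Answering a call.** For a call $(\lambda,\xi)$, put $d^t_j=H_j\cdot\xi+\lambda\pi^t_j$. The point $(t,j,\tau)$ has value $\kappa_t(\tau d^t_j-\lambda r_t/4)$.

We reveal the signs gradually. Let $t$ be the first level that has an unrevealed sign, so that all $d_j^{t-1}$ are known. Reveal the remaining $\sigma_{tj}$ in decreasing order of $|d_j^{t-1}|$, breaking ties by least $j$. Stop at the first $j^*$ for which $\sigma_{tj^*}$ equals the sign of $d^{t-1}_{j^*}$, where $0$ counts as positive. If the level is exhausted without a stop, continue with the next level.

We claim that the revealed signs determine the answer. This is clear if all signs are revealed. Otherwise we stopped at some $(t,j^*)$, and

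$$|d^t_{j^*}|=|d^{t-1}_{j^*}|+\lambda r_t.$$

Every $j$ that is still unrevealed at level $t$ has $|d^t_j|\le|d^t_{j^*}|$, with equality only if $j>j^*$. Its level-$t$ points are therefore not returned.

Let $\Delta=\max_j|d_j^t|$, so that $\Delta\ge\lambda r_t$. The best level-$t$ value is at least $\frac34\kappa_t\Delta$. At a level $t'>t$ we have $|d_j^{t'}|\le\frac98\Delta$, so all values there are at most $\frac9{16}\kappa_t\Delta$. Finally, (3), (5) and $2r_1\le\kappa_L/2$ show that the value of $y$ is

$$\xi\cdot u\le(\xi+\lambda u)\cdot u\le\tfrac98\Delta\cdot2r_1\le\tfrac9{16}\kappa_t\Delta .$$

So the answer is the best of the points that depend only on revealed signs. This proves the claim.

**Counting.** The unrevealed signs remain independent and uniform, and each revelation causes a stop with probability $1/2$. A call thus reveals at most two signs in expectation. After $Q$ calls, all signs are revealed with probability at most $2Q/(nL)$. If some sign is unrevealed, injectivity shows that the output is correct with conditional probability at most $1/2$. The success probability is therefore at most $1/2+Q/(nL)$, which forces $Q\ge nL/6$. □

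### 4.3 Instances with many objectives

In this subsection $U\ge512$, so $c\ge256$. We split the objectives into groups, each of which hides a sparse vector. Each group will cost $\Omega(U^2\log(k/U^2))$ calls, and the groups will have to be resolved one after another.

For a finite set $V=-V$ that spans $\mathbb R^n$, write $\|\delta\|_V=\max_{v\in V}v\cdot\delta$. This is a norm.

**Lemma 5.** *Let $n$ be a power of two, and let $s\ge1$ be an integer with $c^2\ln n\le s\le n/64$. There are a spanning set $V=-V\subseteq\{\pm c/2\}^n$ and a set $Y\subseteq\{0,\pm1\}^n$, all of whose vectors have exactly $s$ nonzero entries, such that:*

1. *$\ln|V|\le146\,s/c^2$ and $\ln|Y|\ge\frac s4\ln(n/s)$;*
2. *$\|u\|_V\le9s$ and $2u\cdot\delta\le\|\delta\|_V$ for all $u\in Y$ and $\delta\in\mathbb R^n$;*
3. *$\|u-u'\|_V\ge s$ for all distinct $u,u'\in Y$.*

*Proof.* See the Appendix. □

**One group.** Let $s=mc^2/64$ for an integer $m$, and take $V,Y$ from Lemma 5. A group has $m+2n$ objectives. A pair $(h,v)$ now represents the point made of $m$ copies of $c+h$, followed by $c+v$ and $c-v$. For $u\in Y$, let $y(u)$ be the point $(0,u)$. Put

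$$\mu=\frac{m(c^2-1)}{2c},\qquad\text{so that}\qquad\frac{16s}c\le\mu\le\frac{32s}c\le\frac s8.$$

For $z=(h,v)$, a direct computation gives

$$(1/y(u))\cdot(z-y(u))=\frac{2\,e_u(z)}{c^2-1},\qquad\text{where } e_u(z)=\mu h-u\cdot v+s.\tag{6}$$

Define

$$A(u)=\Big\{\Big(\Big\lfloor\frac{u\cdot v-9s/8}{\mu}\Big\rfloor,\ v\Big):v\in V\Big\},\qquad B=\{(c,v):v\in V\}.$$

Since $|u\cdot v|\le9s$, the points of $A(u)$ have $|h|\le81c/128+1<c$. Thus all coordinates of $y(u)$, $A(u)$ and $B$ lie in $[U]$. Furthermore,

$$-s/4\le e_u\le-s/8\ \text{ on }A(u),\qquad\qquad e_u\le42s\ \text{ on }B.\tag{7}$$

Say that a weight vector $w\ge0$ on the group *selects* $u\in Y$ if $w\cdot y(u)>w\cdot z$ for all $z\in A(u)$. By (6) and (7), the vector $1/y(u)$ selects $u$.

**Lemma 6.** *Every $w\ge0$ selects at most one $u\in Y$. Moreover, for every $u\in Y$, the maximum of $w\cdot z$ over $B$ is at least its maximum over $A(u)\cup\{y(u)\}$.*

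*Proof.* Up to an additive constant, $w\cdot z=\lambda\mu h+\xi\cdot v$ with $\lambda\ge0$. Put $\delta=\xi+\lambda u$. Then

$$w\cdot(z-y(u))=\lambda\,e_u(z)+\delta\cdot(v-u).$$

By (7) and Lemma 5(2), the maximum of this expression over $A(u)$ is at least $-\lambda s/4+\|\delta\|_V/2$. So if $w$ selects $u$, then $\|\xi+\lambda u\|_V<\lambda s/2$. If $w$ also selects $u'$, the triangle inequality gives $\lambda\|u-u'\|_V<\lambda s$. Hence $\lambda>0$, and $u=u'$ by Lemma 5(3).

For the second claim, the maximum over $B$ is $\lambda\mu c+\|\xi\|_V$. This bounds the value of every point of $A(u)$. It also bounds the value $\xi\cdot u$ of $y(u)$, by Lemma 5(2). □

**Proposition 3.** *There is an absolute constant $X_0$ such that, if $U\ge512$ and $X:=k/U^2\ge\max\{X_0,\ln^4k\}$, then $N(k,U)=\Omega(U^2\log^2X)$.*

*Proof.* **The instance.** Let $L=\lfloor\ln X/(4\ln512)\rfloor$, and let $n$ be the largest power of two not exceeding $k/(4L)$. For $\ell\in[L]$, set

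$$m_\ell=512^{L-\ell}\lceil64\ln k\rceil,\qquad s_\ell=m_\ell c^2/64 .$$

Then $m_1\le65\sqrt X$ and $c^2\ln k\le s_\ell\le U^2\sqrt X$. For $X_0$ large enough, it follows that

$$n/s_\ell\ge\frac{\sqrt X}{8L}\ge X^{1/4}\ge64,\qquad\quad\sum_\ell(m_\ell+2n)\le130\sqrt X+\frac k2\le k .$$

We can therefore form $L$ disjoint groups with parameters $(m_\ell,n)$ and sets $V_\ell,Y_\ell,A_\ell(\cdot),B_\ell$. The unused objectives are constant.

Draw $u_\ell\in Y_\ell$ independently and uniformly, and put $y^\ell=y(u_\ell)$. The instance consists of $y=(y^1,\dots,y^L)$ and the *levels*

$$\mathcal S_\ell=\{y^1\}\times\dots\times\{y^{\ell-1}\}\times A_\ell(u_\ell)\times B_{\ell+1}\times\dots\times B_L,\qquad\ell\in[L].$$

By (6) and (7), every $z\in\mathcal S_\ell$ satisfies

$$\frac{c^2-1}2\,(1/y)\cdot(z-y)\le-\frac{s_\ell}8+42\sum_{j>\ell}s_j\le-\frac{s_\ell}8+\frac{42s_\ell}{511}<0.$$

So $y$ is the PF solution. The solver breaks ties by least level and then lexicographically, and it places $y$ last.

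**Answering a call.** Suppose that the restriction of $w$ to group $\ell$ does not select $u_\ell$. Then some point of $A_\ell(u_\ell)$ is at least as good as $y^\ell$. On each later group $j$, Lemma 6 shows that the best point of $B_j$ is at least as good as any point that occurs there. Hence the best point of $\mathcal S_\ell$ is at least as good as $y$ and as every point of a later level.

The answer therefore lies in $\mathcal S_1\cup\dots\cup\mathcal S_\ell$ and depends only on $w,u_1,\dots,u_\ell$. Given $w,u_1,\dots,u_{\ell-1}$, it is either the best point of the earlier levels, which is known, or a point of level $\ell$. The number of possible answers is at most

$$M_\ell=1+2c\prod_{j\ge\ell}|V_j|.$$

Lemma 5(1) and $\ln(4c)\le\ln k\le s_\ell/c^2$ give $\ln M_\ell\le150\,s_\ell/c^2$.

**Counting.** We may assume that the output $\hat y$ lies in $[U]^k$, and we append the extra call $w=1/\hat y$. If $\hat y=y$, this call selects every $u_\ell$.

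Divide the run into stages, starting with stage 1. In stage $\ell$ we examine the current call. If it selects $u_\ell$, the stage ends and the same call is examined in stage $\ell+1$. Otherwise the call *fails* in stage $\ell$ and is answered, and we examine the next call.

The history before stage $\ell$ depends only on $u_1,\dots,u_{\ell-1}$. Conditionally on these vectors, $u_\ell$ is uniform in $Y_\ell$. The calls examined in stage $\ell$ form a decision tree in which each node has at most $M_\ell$ children and, by Lemma 6, selects at most one vector.

Let $Q=\lfloor c^2\ln X/4800\rfloor$. The first $Q$ layers of the tree contain at most $M_\ell^Q$ nodes. So stage $\ell$ ends with fewer than $Q$ failures with probability at most

$$\frac{M_\ell^Q}{|Y_\ell|}\le\exp\Big(\frac{s_\ell\ln X}{32}-\frac{s_\ell\ln X}{16}\Big)\le\frac1X .$$

In a successful run all stages end, the extra call never fails, and each other call fails in at most one stage. A successful run with fewer than $LQ$ calls must therefore contain a stage that ends with fewer than $Q$ failures. This has probability at most $L/X<2/3$. Hence $N(k,U)\ge LQ=\Omega(U^2\log^2X)$. □

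### 4.4 Optimality of the algorithm

**Theorem 2.** *For all $k,U\ge2$,*

$$N(k,U)=\Omega\big(\min\{k,U^2\}\,\log(2+U^2/k)\big).$$

*For every fixed $\varepsilon>0$, with constants depending only on $\varepsilon$,*

$$N(k,U)=\begin{cases}\Theta(k\log U)&\text{if }k\le U^{2-\varepsilon},\\ \Theta(U^2\log^2k)&\text{if }k\ge U^{2+\varepsilon}\text{ and }U\ge512.\end{cases}$$

*For $U\ge512$ and every $k$, the bound of Theorem 1 is within a factor $O(\log^2U)$ of $N(k,U)$.*

*Proof.* If $c<2^{14}K$, then $U$ is bounded and the first claim follows from $N\ge1$. Otherwise let $n$ be the largest power of two with $n\le\max\{1,(k-1)/2\}$ and $2^{14}K\sqrt n\le c$. Then $n=\Theta(\min\{k,U^2\})$ and $n\le k$. The largest $L$ allowed in Proposition 2 is $\Omega(\log(2+U^2/n))$, which proves the first claim. For $k\le U^{2-\varepsilon}$, this bound is $\Omega(k\log U)$.

If $k\ge U^{2+\varepsilon}$, then $X=k/U^2\ge k^{\varepsilon/(2+\varepsilon)}$. Once $k$ exceeds a constant depending on $\varepsilon$, Proposition 3 applies and gives $\Omega(U^2\log^2k)$. Below that constant both $k$ and $U$ are bounded, and $N\ge1$ suffices.

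The matching upper bounds come from Steps 1 and 2 of Algorithm 3. For the last statement, use the first claim when $k<U^3$, and the case $\varepsilon=1$ when $k\ge U^3$. □

## 5 Conclusion

For $k$ objectives with values in $[U]$, one max-min problem suffices to determine the PF solution. The number of weighted sums needed to identify its objective vector is $\Theta(k\log U)$ for $k\le U^{2-\varepsilon}$. For $k\ge U^{2+\varepsilon}$ and $U\ge512$ it is only $\Theta(U^2\log^2k)$.

Three questions remain. Near $k=U^2$, our bounds differ by a factor of up to $O(\log^2U)$. We have not proved the $\log^2k$ lower bound for $U<512$. It fails for $U=2$, where the PF solution is the unique maximizer of $\sum_iz_i$ by Lemma 1. Finally, our lower bounds do not cover algorithms that call $\mathcal G$ during the search, and such calls might reduce the number of weighted sums.

## Appendix

*Proof of Lemma 5.* Put $\kappa=c/2$ and $M=\lceil10n\,e^{144s/c^2}\rceil$. Draw $v^1,\dots,v^M$ independently and uniformly from $\{\pm\kappa\}^n$, and let

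$$V=\{\pm v^1,\dots,\pm v^M\}\cup\{\pm\kappa H_1,\dots,\pm\kappa H_n\}.$$

Then $|V|\le24n\,e^{144s/c^2}$. Since $n\ge64$ and $\ln n\le s/c^2$, we get $\ln|V|\le146s/c^2$. By (3), $\|\delta\|_V\ge\kappa\|\delta\|_2$ for all $\delta$.

Fix $s$ disjoint blocks of $b=\lfloor n/s\rfloor$ coordinates. Independently of $V$, draw $u$ by placing one uniform sign at one uniform position of each block. There are $(2b)^s$ possible vectors. Define

$$\rho_u(v)=\prod_i\big(1+6u_iv_i/\kappa^2\big),$$

which is nonnegative because $\kappa\ge6$. For fixed $u$ and uniform $v\in\{\pm\kappa\}^n$,

$$\mathbb E\rho_u(v)=1,\qquad\mathbb E[\rho_u(v)\,v]=6u,\qquad\mathbb E\rho_u(v)^2=(1+36/\kappa^2)^s\le e^{144s/c^2}.$$

Call $u$ *good* for $V$ if the following three conditions hold.

- $\frac1M\sum_j\rho_u(v^j)\le2$. By Markov's inequality, this fails with probability at most $1/2$.
- $\big\|\frac1M\sum_j\rho_u(v^j)v^j-6u\big\|_2\le\kappa$. The expected square of the left side is at most $n\kappa^2e^{144s/c^2}/M\le\kappa^2/10$, so this fails with probability at most $1/10$.
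- $\|u\|_V\le9s$. For fixed $v\in V$, Hoeffding's inequality over the signs of $u$ gives $\Pr(u\cdot v>9s)\le e^{-162s/c^2}$. So this fails with probability at most $e^{-16s/c^2}\le1/10$.

We can therefore fix $V$ so that at least $\frac3{10}(2b)^s$ vectors are good. For a good $u$ and any $\delta$,

$$6u\cdot\delta\le\frac1M\sum_j\rho_u(v^j)\,v^j\cdot\delta+\kappa\|\delta\|_2\le3\|\delta\|_V.$$

Thus every good vector satisfies (2) of the lemma.

Choose $Y$ greedily among the good vectors so that any two of its members differ in at least $s/2$ blocks. Each choice excludes at most $2^s(2b)^{s/2}$ vectors. Since $n/s\ge64$, we have $b/2\ge n/(4s)\ge(n/s)^{2/3}$. As $s\ge4$, it follows that

$$|Y|\ge\tfrac3{10}(b/2)^{s/2}\ge\tfrac3{10}(n/s)^{s/3}\ge(n/s)^{s/4}.$$

Finally, let $u,u'\in Y$ be distinct. Each block in which they differ contributes at least $2$ to $\|u-u'\|_2^2$. The two vectors have the same Euclidean norm, so

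$$\|u-u'\|_V\ge2u\cdot(u-u')=\|u-u'\|_2^2\ge s.\qquad\square$$
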